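# Approximation Thresholds for Worst-Case Instrumental Variable Moments under χ² Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Operator-robust instrumental variable regression controls the largest moment violation over all reweightings of a sample within χ² divergence $\rho^2$. Its existing envelopes, however, are measured against a relaxed problem in which weights may be negative. We determine how closely the original problem can be approximated, for $n$ observations, unrestricted joint scores, and $\rho\le1$. The spectral envelope is within a factor $3$, and as $n\rho^2\to\infty$ no criterion built from means and covariances does better. We construct a convex semidefinite envelope with factor $\sqrt3$. Under the Exponential Time Hypothesis (ETH), no polynomial-time criterion has a smaller constant factor once $n\rho^2\ge n^\beta$ for a fixed $\beta>0$. For $n\rho^2=O(\log n)$ we give a polynomial-time approximation scheme, and under Gap-ETH none exists when $n\rho^2/\log n\to\infty$. Finally, retaining the causal parameter as a minimizer up to $s$ times the spectral envelope's preservation radius costs a factor of exactly $2+s$ as $n\rho^2\to\infty$, regardless of computation.

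## 1 Introduction

Instrumental variable (IV) regression fits a structural function by making its residuals uncorrelated with functions of an instrument. These moments change when the joint distribution of treatment, outcome, and instrument changes. Operator-robust IV regression (Anonymous, 2027) therefore starts from the criterion

$$V_\rho(\theta)=\max_{Q:\ \chi^2(Q\|P)\le\rho^2}\big\|\mathbb E_Q[q(Z)(Y-\phi(T)^\top\theta)]\big\|_2,\tag{1}$$

where $P$ is the reference distribution and $q,\phi$ are instrument and treatment features.

To obtain estimators, that work replaces the distributions $Q$ by signed reweightings, which gives a criterion $W_\rho$. It proves that a spectral envelope is within $\sqrt2$ of $W_\rho$ and retains the causal parameter below an explicit radius. Its Appendix D notes that signed reweightings need not be distributions, and does not bound the resulting gap.

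The gap matters because reweighting is asymmetric. A shift can multiply the weight of a rare observation many times, but it can remove that weight only once. Restoring this asymmetry turns (1) into the maximization of a convex function over a ball cut by $n$ half-spaces. How close can a tractable envelope come to (1), and can it still preserve the causal target?

We answer both questions for unrestricted joint scores and $\rho\le1$. The answers depend on $\kappa=n\rho^2$, the sensitivity scale varied in the experiments of Anonymous (2027). Our contributions are as follows.

- We show that $W_\rho$ and the spectral envelope have factor $3$, which is optimal among mean–covariance criteria as $\kappa\to\infty$.
- We construct a convex polynomial-time envelope with factor $\sqrt3$.
- We prove that, under ETH, no polynomial-time criterion has factor $\sqrt3-\epsilon$ when $\kappa\ge n^\beta$.
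- We attain factor $1+\epsilon$ in polynomial time when $\kappa=O(\log n)$, and show under Gap-ETH that no such scheme exists when $\kappa/\log n\to\infty$.
- We show that target preservation up to $s$ times the spectral radius has optimal factor $2+s$ as $\kappa\to\infty$.

The $\sqrt3$ lower bound concerns the value of the criterion. For algorithms that return only a parameter, we prove the weaker lower bound $\sqrt2$ under the same conditions.

## 2 Preliminaries

Let $P$ be uniform on $n\ge2$ observations with fixed features $q_i\in\mathbb R^m$ and $\phi_i\in\mathbb R^p$. Write $\xi_i=q_i(y_i-\phi_i^\top\theta)$ for the moment contributions, $g$ for their mean, and $\Omega$ for their covariance. We suppress $\theta$ when it is fixed. Throughout, $0<\rho\le1$, all reweightings are allowed (the full tangent model), and there is no ridge penalty.

A shift $dQ=(1+a)\,dP$ is *admissible* if $\mathbb E_Pa=0$, $\mathbb E_Pa^2\le\rho^2$, and $a\ge-1$. In the coordinates $x=a/\sqrt\kappa$, the admissible shifts form the set

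$$K=\{x\in\mathbb R^n:\ \mathbf 1^\top x=0,\ \|x\|\le1,\ 1+\sqrt\kappa\,x_i\ge0\text{ for all }i\}.$$

With $B=\rho n^{-1/2}[\xi_1-g,\dots,\xi_n-g]$, we have $BB^\top=\rho^2\Omega$ and

$$\underbrace{\max_{x\in K}\|g+Bx\|}_{V_\rho}\ \le\ \underbrace{\max_{\|x\|\le1}\|g+Bx\|}_{W_\rho}\ \le\ \underbrace{\|g\|+\|B\|_{\rm op}}_{U_{{\rm op},\rho}}.\tag{2}$$

A criterion $C$ has *factor* $\alpha$ if $V_\rho\le C\le\alpha V_\rho$ for every sample and every $\theta$. Any minimizer of $C$ then has worst-case violation at most $\alpha\min_\theta V_\rho$.

Algorithms are deterministic and receive rational data, with $m$ and $p$ part of the input. Radius sequences $\rho_n$ are computable in time polynomial in $n$. ETH states that 3-SAT with $N$ clauses cannot be decided in time $2^{o(N)}$ (Impagliazzo et al., 2001). Gap-ETH states the same for distinguishing satisfiable formulas from those in which every assignment violates some fixed fraction of the clauses (Dinur, 2016; Manurangsi & Raghavendra, 2017).

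## 3 Envelopes under Nonnegative Weights

Although a signed shift may be inadmissible, its positive and negative parts each generate an admissible one. Comparing the two gives the inequality behind all our upper bounds.

**Lemma 1 (Covariance domination)** *For every sample and candidate,*

$$BB^\top\preceq2V_\rho^2I+2gg^\top.\tag{3}$$

*Moreover, $\|g\|\le V_\rho$ and $\|B\|_{\rm op}\le2V_\rho$.*

In the full tangent model, the RMS, Frobenius, spectral, and signed worst-case criteria of Anonymous (2027) all depend on the data only through $g$ and $\Omega$. This alone limits their accuracy.

**Proposition 1 (Mean–covariance criteria)** *Both $W_\rho$ and $U_{{\rm op},\rho}$ have factor $3$. Every criterion determined by $n$, $\rho$, and the functions $g(\cdot),\Omega(\cdot)$ has factor at least $(1/3+\sqrt{2/\kappa})^{-1}$.*

To do better, note that the extra term in (3) acts in only one direction. Along $g$, the worst case is a scalar problem that can be solved exactly, and it contributes at most $V_\rho^2$ to the squared norm. Orthogonally to $g$, the spectral bound contributes at most $2V_\rho^2$. Adding the two gives factor $\sqrt3$.

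The direction of $g$ moves with $\theta$, so this recipe need not give a convex criterion. We obtain convexity from a relaxation whose feasible set does not depend on $\theta$. Let $\mathcal M$ consist of the pairs $(\mu,M)$, with $M$ symmetric, such that

$$M\succeq\mu\mu^\top,\quad \operatorname{tr}M\le1,\quad M\mathbf 1=0,\quad \|\mu+\sqrt\kappa\,Me_i\|\le1+\sqrt\kappa\,\mu_i\ \text{ for all }i.\tag{4}$$

The last constraints linearize the product of each weight with the ball constraint. Define

$$S_\rho(\theta)=\max_{(\mu,M)\in\mathcal M}\Big(\|g\|^2+2g^\top B\mu+\operatorname{tr}(BMB^\top)\Big)^{1/2}.\tag{5}$$

**Proposition 2 (A convex $\sqrt3$ envelope)** *The function $S_\rho$ is convex in $\theta$, and*

$$V_\rho\le S_\rho\le\min\{\sqrt3\,V_\rho,\ U_{{\rm op},\rho}\}.$$

*It can be evaluated and minimized to relative accuracy $\epsilon$ in time polynomial in the input length and $1/\epsilon$.*

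## 4 Limits of Robustness

The constant $\sqrt3$ comes from adding two separate bounds, so one might expect a stronger relaxation to reduce it. Our main result shows that, under ETH, no efficient method does.

**Proposition 3 (Optimality of $\sqrt3$)** *Assume ETH. Fix $\epsilon,\beta>0$ and radii $\rho_n\le1$ with $n\rho_n^2\ge n^\beta$ for all large $n$.*

*(i) No polynomial-time algorithm computes a criterion with factor $\sqrt3-\epsilon$, convex or otherwise.*

*(ii) No polynomial-time algorithm always returns $\widehat\theta$ with $V_{\rho_n}(\widehat\theta)\le(\sqrt2-\epsilon)\min_\theta V_{\rho_n}(\theta)$.*

In particular, the threshold for criteria is $\sqrt3$ at every fixed radius in $(0,1]$.

The hard samples have a nominal violation of about $1/\sqrt2$ in their first coordinate. They also contain a small group of observations that all push this coordinate back toward zero. If the group looks Gaussian in the remaining coordinates, creating a violation there requires upweighting much of the group, which cancels the nominal violation. The worst case then stays near $1/\sqrt2$. If the group hides a sparse one-sided direction, a shift can create a new violation of size $1$ with almost no cancellation. The worst case is then near $\sqrt{3/2}$ or larger. We show that the two situations are hard to distinguish.

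This construction needs many weights to vanish at once. Each vanishing weight uses $1/n$ of the divergence budget, so at most $\kappa$ can vanish. For small $\kappa$, this makes the problem tractable.

**Proposition 4 (The logarithmic sensitivity scale)**

*(i) For $0<\epsilon<1$, one can evaluate and minimize $V_\rho$ within factor $1+\epsilon$ in time $(C/\epsilon)^{(\lceil\kappa\rceil-1)/2}$ times a polynomial in the input length and $1/\epsilon$, where $C$ is an absolute constant. For fixed $\epsilon$, this is polynomial when $\kappa=O(\log n)$.*

*(ii) Under Gap-ETH there is $\epsilon_0>0$ such that, for any radii $\rho_n\le1$ with $n\rho_n^2/\log n\to\infty$, no polynomial-time criterion has factor $1+\epsilon_0$.*

At the default $\kappa=3$ of Anonymous (2027), part (i) evaluates (1) by a two-dimensional grid of convex programs.

We finally turn to the causal target. Suppose that $g(\theta_0)=0$ under the reference distribution. The radii $r$ for which $\theta_0$ minimizes $U_{{\rm op},r}$ form a closed interval starting at zero. Let $\rho^*\in[0,\infty]$ be its endpoint, which Anonymous (2027, Proposition 3) computes under full-rank identification. Call a criterion *$s$-preserving* if $\theta_0$ is one of its minimizers whenever $\rho\le s\rho^*$.

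**Proposition 5 (The price of target preservation)** *For every $s>0$, the convex criterion*

$$C_s=\max\{S_\rho,\ s\|g\|+\|B\|_{\rm op}\}$$

*is $s$-preserving and has factor $2+s$. Every $s$-preserving criterion, with no restriction on convexity or computation, has factor at least $\big(1/(2+s)+\sqrt{2/\kappa}\big)^{-1}$.*

Thus, as $\kappa\to\infty$, the spectral envelope is optimal among criteria that share its preservation radius. Halving that radius allows factor $5/2$. Reaching $\sqrt3$ requires giving up preservation at every fixed fraction of it.

Appendix A proves Lemma 1 and Propositions 1, 2, 4, and 5. Appendices B and C prove Proposition 3.

## 5 Related Work

Our work connects robust moment estimation, quadratic optimization, and hardness of approximation. For a scalar loss, the χ² worst case is a convex program with a variance expansion (Duchi et al., 2021). The signed vector problem is tractable structured robust least squares (El Ghaoui & Lebret, 1997). Qu & Kwon (2024) obtain IV consistency at a nonvanishing Wasserstein radius. The criterion (1), the spectral envelope, and $\rho^*$ come from Anonymous (2027). Our example for Propositions 1 and 5 is a skewed version of their one-dimensional example.

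The product constraints in (4) are the SOC-RLT constraints of Sturm & Zhang (2003) and Burer & Anstreicher (2013). Eltved & Burer (2020) study stronger cuts for a ball intersected with an orthant. Our contribution here is the approximation factor and its optimality. Splitting a vector into positive and negative parts is a standard device, which gives factor $\sqrt2$ for the homogeneous problem $\max\{\|Bx\|:x\ge0,\|x\|\le1\}$. It is also used for nonnegative quantum proofs (Bassirian et al., 2024; Miyamoto, 2026), and Bandeira et al. (2021) study average-case gaps for nonnegative PCA. We know of no earlier sharp factor with a nonzero offset $g$, which is what produces $\sqrt3$.

Face enumeration (Bienstock & Michalka, 2014) evaluates (1) in time $n^{O(\kappa)}$ times a polynomial. Proposition 4 removes $\kappa$ from the exponent of $n$, at the cost of a factor $1+\epsilon$. Its proof combines a dimension count in the spirit of Jeyakumar & Li (2014) with the gridding method of Vavasis (1992).

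Hopkins & Li (2019) prove Small-Set Expansion hardness for the related problem of certifying resilience to deletions. Bhattiprolu (2026) proves hardness of $\ell_1\to\ell_2$ subspace distortion. Our cancellation argument needs nearly Gaussian marginals, which a distortion bound does not supply. We start instead from the separability hardness of Harrow & Montanaro (2013). The passage from separability to fourth moments follows ideas of Barak et al. (2012).

## 6 Conclusion

For unrestricted joint scores, $\rho\le1$, and large $\kappa$, three different restrictions limit the accuracy of an IV envelope. Using only means and covariances costs a factor $3$. Preserving the target up to $s\rho^*$ costs $2+s$. Polynomial running time costs $\sqrt3$ under ETH when $\kappa\ge n^\beta$, although it allows any fixed accuracy when $\kappa=O(\log n)$.

We have not closed the gap between $\sqrt2$ and $\sqrt3$ for algorithms that return only a parameter. The exact constant for $\kappa$ between logarithmic and polynomial growth also remains open, as do radii above one and restricted score spaces.

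## References

S. Aaronson, S. Beigi, A. Drucker, B. Fefferman, and P. Shor. The power of unentanglement. *Theory of Computing*, 5, 2009.

N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7, 1986.

Anonymous. Operator-robust instrumental variable regression under joint distribution shifts. Submission to ICLR, 2027.

A. Bandeira, D. Kunisky, and A. Wein. Average-case integrality gap for non-negative principal component analysis. In *MSML*, 2021.

B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, and Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. In *STOC*, 2012.

R. Bassirian, B. Fefferman, and K. Marwaha. Quantum Merlin-Arthur and proofs without relative phase. In *ITCS*, 2024.

V. Bhattiprolu. Inapproximability of $\ell_1\to\ell_2$ subspace distortion. arXiv:2611.22531, 2026.

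D. Bienstock and A. Michalka. Polynomial solvability of variants of the trust-region subproblem. In *SODA*, 2014.

S. Burer and K. Anstreicher. Second-order-cone constraints for extended trust-region subproblems. *SIAM Journal on Optimization*, 23, 2013.

I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

J. Duchi, P. Glynn, and H. Namkoong. Statistics of robust optimization: A generalized empirical likelihood approach. *Mathematics of Operations Research*, 46, 2021.

L. El Ghaoui and H. Lebret. Robust solutions to least-squares problems with uncertain data. *SIAM Journal on Matrix Analysis and Applications*, 18, 1997.

A. Eltved and S. Burer. Strengthened SDP relaxation for an extended trust region subproblem with an application to optimal power flow. arXiv:2009.12704, 2020.

A. Harrow and A. Montanaro. Testing product states, quantum Merlin-Arthur games and tensor optimization. *Journal of the ACM*, 60, 2013. Numbering follows arXiv:1001.0017.

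S. Hopkins and J. Li. How hard is robust mean estimation? In *COLT*, 2019.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 2001.

V. Jeyakumar and G. Li. Trust-region problems with linear inequality constraints: Exact SDP relaxation, global optimality and robust optimization. *Mathematical Programming*, 147, 2014.

P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *ICALP*, 2017.

M. Miyamoto. Near-optimal gap amplification for nonnegative unentangled quantum proofs. arXiv:2608.07986, 2026.

M. Ogihara. Polynomial-time membership comparable sets. *SIAM Journal on Computing*, 24, 1995.

C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43, 1991.

Z. Qu and Y. Kwon. Distributionally robust instrumental variables estimation. arXiv:2410.15634, 2024.

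J. Sturm and S. Zhang. On cones of nonnegative quadratic functions. *Mathematics of Operations Research*, 28, 2003.

S. Vavasis. Approximation algorithms for indefinite quadratic programming. *Mathematical Programming*, 57, 1992.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## A Proofs for the Envelopes and the Logarithmic Scale

We write $V=V_\rho$ and $b=\|B\|_{\rm op}$. For random variables, $\|\cdot\|_r$ denotes the $L^r$ norm.

**Proof of Lemma 1.** Fix a unit vector $v$ and put $F=v^\top(\xi-g)$. If $F\ne0$, the score

$$a=\rho\,(F_+-\mathbb EF_+)/\|F_+\|_2$$

is centered, has norm at most $\rho$, and satisfies $a\ge-\rho\ge-1$. Since $\mathbb E[aF]=\rho\|F_+\|_2$, we obtain $\rho\|F_+\|_2\le V-v^\top g$. Replacing $v$ by $-v$ gives $\rho\|F_-\|_2\le V+v^\top g$. Squaring and adding yields

$$\rho^2v^\top\Omega v\le2V^2+2(v^\top g)^2,$$

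which also holds when $F=0$. The score $a=0$ gives $\|g\|\le V$, and hence $b\le2V$. ∎

**A skewed design.** Let $U$ equal $\sqrt{n-1}$ at one observation and $-1/\sqrt{n-1}$ at the others, so that it has mean zero and variance one. For $s>0$, take a constant instrument $q=1$, treatment $\phi(T)=T=\rho/s+U$, and outcome $Y=U$. Then $\theta_0=0$ and

$$\xi=-\theta\rho/s+(1-\theta)U,\qquad U_{{\rm op},r}(\theta)=(\rho/s)|\theta|+r|1-\theta|.$$

Thus $\rho^*=\rho/s$. Every admissible $Q$ satisfies $-1/\sqrt{n-1}\le\mathbb E_QU\le\rho$, and the admissible score $a=\rho U$ attains the upper end. At $\theta_s=s/(2+s)$ we have $\xi=(2U-\rho)/(2+s)$. Since $1/\sqrt{n-1}\le\rho\sqrt{2/\kappa}$,

$$V(0)=\rho,\qquad V(\theta_s)\le\rho\Big(\frac1{2+s}+\sqrt{2/\kappa}\Big).\tag{6}$$

**Proof of Proposition 1.** The upper bound follows from (2) and Lemma 1. For the lower bound, take the skewed design with $s=1$, and a second design with $U$ replaced by $-U$. They have identical functions $g(\cdot)$ and $\Omega(\cdot)$. At $\theta=1/3$, the second has $\xi=-(2U+\rho)/3$, so the score $\rho U$ gives $V\ge\rho$. A criterion that bounds this value is at least $\rho$ on the first design as well. Comparing with (6) proves the claim. ∎

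**Proof of Proposition 2.** For $x\in K$, the pair $(x,xx^\top)$ satisfies (4), so $V\le S_\rho$.

Fix $(\mu,M)\in\mathcal M$. Define a linear functional $L$ on quadratic polynomials by $L1=1$, $Lx=\mu$, and $L(xx^\top)=M$. It is nonnegative on squares of affine functions. Hence $(L\|g+Bx\|^2)^{1/2}$ is a seminorm of $(g,B)$, and it is at most $\|g\|+b$ by the triangle inequality. Since $(g,B)$ is affine in $\theta$, this proves convexity and $S_\rho\le U_{{\rm op},\rho}$.

Call $\ell(x)=\ell_0+u^\top x$ *ball-positive* if $\|u\|\le\ell_0$. We claim that

$$L(\ell\ell')\ge0\quad\text{if $\ell$ is ball-positive and $\ell'$ is affine and nonnegative on }K.\tag{7}$$

The origin satisfies all inequalities defining $K$ strictly. Lagrange duality therefore gives

$$\ell'=\sum_i\lambda_i(1+\sqrt\kappa\,x_i)+\nu\mathbf 1^\top x+\ell''$$

with $\lambda_i\ge0$ and $\ell''$ ball-positive. By (4), $L(\ell\cdot(1+\sqrt\kappa x_i))\ge0$. Also $M\mathbf 1=0$ forces $\mathbf 1^\top\mu=0$, so $L(\ell\cdot\mathbf 1^\top x)=0$.

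For the remaining term, bilinearity lets us assume $\ell=1+u^\top x$ and $\ell''=1+u'^\top x$ with unit vectors $u,u'$. In suitable orthonormal coordinates, these functions are $1+\alpha t_1\pm\sigma t_2$ with $\alpha^2+\sigma^2=1$. Their product is

$$(\alpha+t_1)^2+\sigma^2(1-t_1^2-t_2^2),$$

on which $L$ is nonnegative because $\operatorname{tr}M\le1$. This proves (7).

If $V=0$, then $g=0$ and $B=0$. Otherwise rescale so that $V=1$. Write $g=\gamma e$ with $\|e\|=1$ and $0\le\gamma\le1$, and decompose $g+Bx=te+y_\perp$ with $y_\perp\perp e$. The function $1-t$ is nonnegative on $K$. The functions $1$ and $2+t$ are ball-positive, since $b\le2$. By (7),

$$Lt\le1,\qquad Lt^2\le2-Lt.$$

Lemma 1 gives $B^\top(2I+2gg^\top)^{-1}B\preceq I$, and so

$$L\Big[\frac{(t-\gamma)^2}{1+\gamma^2}+\|y_\perp\|^2\Big]\le2.$$

Combining these inequalities, and using $2\gamma-\gamma^2\ge0$,

$$L\|g+Bx\|^2\le2+\frac{\gamma^2Lt^2+2\gamma Lt-\gamma^2}{1+\gamma^2}\le2+\frac{\gamma^2+(2\gamma-\gamma^2)Lt}{1+\gamma^2}\le2+\frac{2\gamma}{1+\gamma^2}\le3.$$

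Evaluating $S_\rho^2$ is a bounded semidefinite program that is strictly feasible on $\mathbf 1^\perp$. Minimization is treated next. ∎

**From evaluation to minimization.** Let $C$ be $S_\rho$ or $V$, regarded as a norm of $z=(g,B)$. As $\theta$ varies, $z$ ranges over an affine subspace. With $\|z\|^2=\|g\|^2+\|B\|_F^2$, Lemma 1 gives

$$\|z\|/\sqrt{1+4m}\le C(z)\le\sqrt2\,\|z\|.$$

The least-norm point of the subspace therefore lies within $\sqrt{1+4m}\,\min C$ of a minimizer, and it determines $\min C$ within a factor $O(\sqrt m)$.

Suppose that evaluation at $z_t$ supplies a linear function $\ell_t\le C$ with $\ell_t(z_t)\ge C(z_t)/(1+\epsilon)$. A near-optimal $(\mu,M)$ or $x$ supplies one by linearizing the corresponding seminorm. Each $\ell_t$ has norm at most $\sqrt2$. Start projected online gradient descent at the least-norm point. By its regret bound (Zinkevich, 2003), after $\operatorname{poly}(m)/\epsilon^2$ steps the average of $\ell_t(z_t)$ is at most $(1+\epsilon)\min C$. The iterate with the smallest $\ell_t(z_t)$ satisfies $C(z_t)\le(1+\epsilon)^2\min C$.

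**Proof of Proposition 4(i).** Let $\lambda_1\ge\dots\ge\lambda_{n-1}$ be the eigenvalues of $B^\top B$ on $\mathbf 1^\perp$, and set $\lambda_n=0$. With $k=\lceil\kappa\rceil\le n$, define

$$F(x)=\|g+Bx\|^2+\lambda_k(1-\|x\|^2).$$

We show that any $x\in K$ can be converted into $x'\in K$ with $\|g+Bx'\|^2\ge F(x)$. Since $F\ge\|g+Bx\|^2$ on $K$, this also gives $\max_KF=V^2$.

There is nothing to do if $\lambda_k=0$ or $\|x\|=1$. Otherwise, fewer than $\kappa$ coordinates equal $-1/\sqrt\kappa$, so at most $k-1$ weight constraints are active. The span of the top $k$ eigenvectors contains a nonzero $z$ that vanishes on these coordinates. The point $x$ is interior to the segment $K\cap(x+\mathbb Rz)$, and $F$ is convex on this segment. Move to an endpoint at which $F$ is no smaller. Either the norm reaches one or another constraint becomes active. After at most $k$ moves the norm is one, and there $F=\|g+Bx\|^2$.

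On $\mathbf 1^\perp$, write $F=F_0+\|Hx\|^2$, where $F_0$ is concave and the $k-1$ rows of $H$ are the leading eigenvectors scaled by $\sqrt{\lambda_j-\lambda_k}$. Then $\|H\|_{\rm op}\le b$. A lattice gives a $\sqrt\epsilon\,b/2$-net of the radius-$b$ ball in $\mathbb R^{k-1}$, of size at most $(C/\epsilon)^{(k-1)/2}$. For each net point $u$, maximize the concave function $F(x)-\|Hx-u\|^2$ over $K$. The best solution satisfies

$$F(x)\ge V^2-\epsilon b^2/4\ge(1-\epsilon)V^2.$$

Converting it as above yields a nearly worst admissible shift. Rescaling $\epsilon$ and applying the preceding minimization argument completes the proof. ∎

**Proof of Proposition 4(ii).** For an $N$-vertex graph of maximum degree at most $\Delta$, let $\Lambda$ be its Laplacian divided by $2\Delta$, so that $0\preceq\Lambda\preceq I$. The quantity

$$\nu=\max_{\sigma\in\{\pm1\}^N}\sigma^\top\Lambda\sigma/N$$

is $2/(\Delta N)$ times the maximum cut. Gap-ETH and the linear-size reductions of Papadimitriou & Yannakakis (1991) give constants $\Delta$ and $c_0>0$ such that $\nu$ cannot be estimated within $c_0$ in time $2^{o(N)}$.

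Fix a small $\eta>0$ and find the least $n$ with $\kappa=n\rho_n^2\ge N/\eta^2$. The growth assumption gives $n=2^{o(N)}$. Replace the graph by disjoint copies with $N'$ vertices in total, where $\kappa-2N\le2N'\le\kappa$. This preserves $\nu$. Put $A=(I+\eta\Lambda)^{1/2}$ and choose moment contributions with

$$g=0,\qquad B=[A,\,-A,\,0]/\sqrt2.$$

This is possible because the columns sum to zero. Any list of contributions is an IV sample evaluated at $\theta=0$, by taking $q_i=\xi_i$ and $y_i=1$.

For $x=(x',x'',x''')\in K$, let $z=(x'-x'')/\sqrt2$ and $w=(x'+x'')/\sqrt2$. Nonnegativity of the weights gives $|z_i|\le N'^{-1/2}+|w_i|$. Thus $z$ lies within $\|w\|$ of the cube $[-N'^{-1/2},N'^{-1/2}]^{N'}$, on which the convex form $z^\top\Lambda z$ is at most $\nu$. Consequently $z^\top\Lambda z\le(\sqrt\nu+\|w\|)^2\le\nu+3\|w\|$, and

$$\|Bx\|^2\le1-\|w\|^2+\eta\nu+3\eta\|w\|\le1+\eta\nu+9\eta^2/4.$$

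Conversely, an optimal cut $\sigma$ gives the admissible point $x=(\sigma,-\sigma,0)/\sqrt\kappa$, so $V^2\ge(1-2\eta^2)(1+\eta\nu)$.

Hence $V^2=1+\eta\nu+O(\eta^2)$, and this remains true after rounding each contribution within $\eta^2$. A criterion with factor $1+\eta^2$ determines $\nu$ within $O(\eta)$. For small fixed $\eta$, computing it in polynomial time contradicts Gap-ETH. ∎

**Proof of Proposition 5.** Lemma 1 and Proposition 2 give $V\le C_s\le(2+s)V$. If $\rho\le s\rho^*$, then $\theta_0$ minimizes $sU_{{\rm op},\rho/s}=s\|g\|+b$. Also $S_\rho(\theta_0)\le U_{{\rm op},\rho}(\theta_0)=b(\theta_0)$. Therefore, for every $\theta$,

$$C_s(\theta_0)=b(\theta_0)\le s\|g(\theta)\|+b(\theta)\le C_s(\theta).$$

Conversely, let $C$ be $s$-preserving with factor $\alpha$. The skewed design has $\rho=s\rho^*$, so $V(0)\le C(0)\le C(\theta_s)\le\alpha V(\theta_s)$. Now apply (6). ∎

## B Hiding a One-Sided Direction

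We use the following published result. It follows from the protocol of Aaronson et al. (2009) and the two-prover simulation and amplification of Harrow & Montanaro (2013, Lemmas 6 and 7 and Section 4).

**Fact (Separability hardness).** *For every fixed $\eta'>0$, a 3-SAT formula with $N$ clauses can be converted, in time $2^{\sqrt N\operatorname{polylog}N}$, into an operator $0\preceq O\preceq I$ on $\mathbb C^d\otimes\mathbb C^d$, with entries computable to inverse-polynomial accuracy in $d$. The maximum of $\langle x\otimes y,O(x\otimes y)\rangle$ over unit vectors $x,y$ is $1$ if the formula is satisfiable and at most $\eta'$ otherwise.*

Take $\eta'=\eta^2/8$ and choose a threshold in $[1/2,3/4]$ at distance $\Omega(d^{-2})$ from the spectrum of $O$. The spectral projector above this threshold is at most $2O$, and it fixes all eigenvectors of eigenvalue one. Approximate it within $\eta/2$ in operator norm by a rational projector. Identifying tensors with matrices, we obtain a subspace $\mathcal W\subseteq\mathbb C^{d\times d}$ with the following properties.

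- **Yes case (satisfiable).** Some $xy^*$ with unit $x,y$ is within Frobenius distance $\eta$ of $\mathcal W$.
- **No case (unsatisfiable).** Every $w\in\mathcal W$ satisfies $\|w\|_{\rm op}\le\eta\|w\|_F$.

Below, $G$ denotes a standard real Gaussian variable.

**Lemma 2 (A sparse direction or Gaussian marginals)** *For every $\delta>0$ there are $\eta>0$ and a polynomial-time map from $\mathcal W$ to a centered real random vector $X$ on a finite uniform space $\Xi$, with $\operatorname{Cov}X\preceq I$, such that:*

*(Y) In the yes case, there are $\|v\|\le1$ and a function $h\ge0$ on $\Xi$ with $\|h\|_2\le1$, $\mathbb Eh\le\delta$, and $\mathbb E[h\,v^\top X]\ge1-\delta$.*

*(N) In the no case, $\|(v^\top X-t)_+\|_2\le\|(\|v\|G-t)_+\|_2+\delta$ for all $\|v\|\le1$ and $|t|\le2$.*

**Proof.** *Step 1: a positive semidefinite witness.* Let $\mathcal H$ be the real vector space of Hermitian $d^2\times d^2$ matrices $H$ whose slices $H^{jk}=(H_{(i,j),(k,l)})_{i,l}$ all belong to $\mathcal W$. In the no case, for unit vectors $u,u'$, Cauchy–Schwarz gives

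$$|u^*Hu'|\le\eta\sum_{j,k}\|u_{\cdot j}\|\,\|H^{jk}\|_F\,\|u'_{k\cdot}\|\le\eta\|H\|_F.$$

In the yes case, let $w$ be the projection of $xy^*$ onto $\mathcal W$. The matrix $H_{(i,j),(k,l)}=w_{il}\overline{w_{kj}}$ belongs to $\mathcal H$. It is within Frobenius distance $2\eta$ of $zz^*$, where $z=x\otimes y$.

*Step 2: quadratic forms.* Let $D\ge4$ be an absolute constant, fixed below. We need a random vector $\Gamma\in\mathbb C^{d^2}$, on a uniform space of polynomial size, that matches the standard complex Gaussian in all moments of degree at most $2D$.

The first $2D$ moments of $N(0,1/2)$ form a rational point in the interior of the convex hull of the moment curve. They are therefore matched by a fixed finite law with rational atoms and weights. Take the real and imaginary coordinates of $\Gamma$ to be $2D$-wise independent copies of this law. The standard polynomial construction (Alon et al., 1986), applied to each prime factor of the common denominator of the weights, has size polynomial in $d$.

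Let $\mathcal E=\{t+\Gamma^*H\Gamma-\operatorname{tr}H:t\in\mathbb R,\ H\in\mathcal H\}$. The first four moments of such a function $F$ are those of $t+\sum_j\lambda_j(E_j-1)$, where $\lambda_j$ are the eigenvalues of $H$ and $E_j$ are independent unit exponentials. With $\sigma=\|H\|_F$,

$$\mathbb EF^2=t^2+\sigma^2,\qquad\mathbb EF^4=t^4+6t^2\sigma^2+3\sigma^4+8t\operatorname{tr}H^3+6\operatorname{tr}H^4.$$

In the no case with $\eta\le1/140$, every $F\in\mathcal E$ therefore satisfies

$$\mathbb EF^4\le(3+14\eta)(\mathbb EF^2)^2\le3.1\,(\mathbb EF^2)^2.\tag{8}$$

In the yes case, $f=|z^*\Gamma|^2/\sqrt2$ is nonnegative, has $\|f\|_2=1$, and is within $2\eta$ of $\mathcal E$. For an exactly Gaussian $\Gamma$, the variable $\sqrt2f$ is exponential, and

$$\mathbb E[f^2\ln f^2]=3-2\gamma_{\rm E}-\ln2>1.152,$$

where $\gamma_{\rm E}$ is Euler's constant. The exponential law is determined by its moments. By the method of moments and uniform integrability, we may fix $D$ so that every nonnegative variable with the same first $D$ moments as this $f$ satisfies

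$$\mathbb E[f^2\ln f^2]\ge1.15.\tag{9}$$

We also have $\mathbb E[f^2(\ln f^2)^2]\le1+\mathbb Ef^4=7$. The next two steps amplify the gap between $1.15$ and $\ln3.1<1.132$.

*Step 3: tensor powers.* Let $r$ be a large integer and set $\eta=\min\{1/140,r^{-2}\}$. All $o(1)$ terms below refer to $r\to\infty$ and are uniform over instances.

Suppose two function spaces satisfy $\|\cdot\|_4\le C_1\|\cdot\|_2$ and $\|\cdot\|_4\le C_2\|\cdot\|_2$. For $F(\omega,\omega')$ in their tensor product, Minkowski's inequality gives

$$\|F\|_4^2\le C_2^2\,\big\|\mathbb E_{\omega'}F^2\big\|_2\le C_2^2\,\mathbb E_{\omega'}\|F(\cdot,\omega')\|_4^2\le C_1^2C_2^2\|F\|_2^2.$$

In the no case, (8) thus implies $\mathbb EF^4\le3.1^r(\mathbb EF^2)^2$ for all $F\in\mathcal E^{\otimes r}$.

In the yes case, let $F_*=f^{\otimes r}$. Tensoring the projection of $f$ onto $\mathcal E$ gives $F'\in\mathcal E^{\otimes r}$ with $\|F'\|_2\le1$ and $\|F'-F_*\|_2\le2r\eta$. Under the probability law with density $F_*^2$, the variable $\ln F_*^2$ is a sum of $r$ independent terms. By (9), each has mean at least $1.15$, and each has variance at most $7$. Put $u=F_*\mathbf 1\{F_*^2\ge e^{1.145r}\}$. Chebyshev's inequality and the definition of $u$ give

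$$\mathbb E[uF_*]=1-o(1),\qquad\|u\|_2\le1,\qquad\mathbb Eu\le e^{-1.145r/2}.$$

*Step 4: independent sums.* Set $\ell=\lceil e^{1.14r}\rceil$, so that $3.1^r/\ell\to0$ and $\sqrt\ell\,\mathbb Eu\to0$. Let $\Psi$ list an orthonormal basis of $\mathcal E^{\otimes r}$. For independent $\omega_1,\dots,\omega_\ell$, define

$$X=\ell^{-1/2}\sum_{j=1}^\ell\big(\Psi(\omega_j)-\mathbb E\Psi\big).$$

This vector is centered and has covariance at most $I$. For fixed $r$, its dimension and sample space have size polynomial in $d$.

In the yes case, choose $v$ with $v^\top\Psi=F'$, and let $h=\ell^{-1/2}\sum_ju(\omega_j)\ge0$. Then $\mathbb Eh=o(1)$, $\mathbb Eh^2\le1+o(1)$, and

$$\mathbb E[h\,v^\top X]=\operatorname{Cov}(u,F')\ge\mathbb E[uF_*]-2r\eta-\mathbb Eu=1-o(1).$$

Dividing $h$ by $\max\{1,\|h\|_2\}$ proves (Y) for large $r$.

In the no case, $v^\top X$ is a sum of independent centered terms whose fourth moments total at most $16\cdot3.1^r/\ell=o(1)$. Its own fourth moment is at most $3+o(1)$. Suppose (N) failed for arbitrarily large $r$, with the instance, $v$, and $t$ depending on $r$. Pass to a subsequence on which $t\to t_0$, $\|v\|\to\nu$, and $\operatorname{Var}(v^\top X)\to\sigma^2\le\nu^2$. Then $v^\top X$ converges in law to $\sigma G$, by Lyapunov's theorem if $\sigma>0$ and directly otherwise. Uniform integrability and Jensen's inequality give

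$$\|(v^\top X-t)_+\|_2\to\|(\sigma G-t_0)_+\|_2\le\|(\nu G-t_0)_+\|_2,$$

a contradiction. A sufficiently large fixed $r$ therefore gives both properties. ∎

## C The Cancellation Construction

Set $c=\sqrt{\pi/2}$. The next lemma shows that, with this constant, no nonnegative reweighting of a Gaussian group increases the nominal violation.

**Lemma 3 (Gaussian cancellation)** *For every $v_0\in[-1,1]$,*

$$\frac{v_0}{\sqrt2}+\Big\|\big(\sqrt{1-v_0^2}\,G-cv_0\big)_+\Big\|_2\le\frac1{\sqrt2}.$$

**Proof.** By continuity, assume $|v_0|<1$. Put $z=v_0/\sqrt{1-v_0^2}$ and $J(z)=2\mathbb E(G-cz)_+^2$. The claim is equivalent to

$$J(z)\le\big(\sqrt{1+z^2}-z\big)^2.\tag{10}$$

Differentiation gives $J(0)=1$, $J'(0)=-2$, and $J''(z)=2\pi\Pr(G>cz)$.

The function $J$ is log-concave, being a rescaled convolution of log-concave functions. For $z\ge0$ we thus have $J(z)\le e^{-2z}\le e^{-2\operatorname{arsinh}z}$, which is (10).

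For $z=-w<0$, we have $J''(-w)\le\min\{\pi+\pi w,\ 2\pi\}$. Integrating twice gives

$$J(-w)\le1+2w+\min\{\pi w^2/2+\pi w^3/6,\ \pi w^2\}.$$

The right side of (10) equals $1+2w+2w^2+2w^3/(1+\sqrt{1+w^2})$. For $w\le2$, the first term in the minimum suffices, because $\pi/2<2$ and $\pi/6<2/(1+\sqrt5)$. For $w\ge2$, the second suffices, because

$$\frac{2w}{1+\sqrt{1+w^2}}\ge\frac4{1+\sqrt5}>\pi-2.\qquad∎$$

**Embedding in a sample.** Let $\zeta$ be a random vector on a finite uniform space $\Xi$, with $\|\mathbb E_\Xi[h\zeta]\|\le2\|h\|_2$ for all $h$. For $\|g_0\|\le1$, define

$$V_+=\max_{h\ge0,\ \|h\|_2\le1}\|g_0+\mathbb E_\Xi[h\zeta]\|=\max_{\|v\|=1}\big\{v^\top g_0+\|(v^\top\zeta)_+\|_2\big\}.\tag{11}$$

Suppose $\tau=\sqrt{|\Xi|/\kappa}\le1$. Form a sample with contribution $\zeta(\omega)/(\rho^2\tau)$ for each $\omega\in\Xi$, and contribution $g_0$ for each of the remaining $n-|\Xi|$ observations. We claim that

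$$|V_\rho-V_+|=O(\tau),\tag{12}$$

with an absolute constant.

Since $P(\Xi)=\rho^2\tau^2$, an admissible score $a$ gives

$$\mathbb E_Q\xi=(1-\rho^2\tau\,\mathbb E_\Xi h)\,g_0+\mathbb E_\Xi[h\zeta],\qquad h=\tau(1+a)|_\Xi.$$

Here $h\ge0$ and $\|h\|_2\le1+\tau$, which proves $V_\rho\le V_++O(\tau)$. Conversely, given $h\ge0$ with $\|h\|_2\le1$, take

$$a=h\mathbf 1_\Xi/\tau-\rho^2\tau\,\mathbb E_\Xi h.\tag{13}$$

This score is centered, has second moment at most $\rho^2$, and is at least $-1$. On $\Xi$, the function $\tau(1+a)$ differs from $h$ by a constant in $[0,\tau]$. This proves the other direction of (12).

When $\kappa\ge n^\beta$, we can make $\tau\le\delta$ for any fixed $\delta>0$ with $n$ polynomial in $|\Xi|$.

**Proof of Proposition 3(i).** Given a formula with $N$ clauses and a small fixed $\delta$, construct $X$ by Lemma 2. Embed

$$g_0=(1/\sqrt2,\ 0),\qquad\zeta=(-c,\ X)$$

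in a sample with $\tau\le\delta$. The norm condition on $\zeta$ holds because $c^2+1\le4$.

If the formula is unsatisfiable, then (11), property (N), and Lemma 3 give

$$V_+=\max_{v_0^2+\|v\|^2=1}\Big\{\frac{v_0}{\sqrt2}+\|(v^\top X-cv_0)_+\|_2\Big\}\le\frac1{\sqrt2}+\delta.$$

If it is satisfiable, the function $h$ in (Y) gives

$$V_+^2\ge(1/\sqrt2-c\delta)^2+(1-\delta)^2=3/2-O(\delta).$$

Realize the contributions as IV data by taking $q_i=\xi_i$, $y_i=1$, and $\theta=0$. Rounding each $q_i$ within $\delta$ changes $V_\rho$ by at most $\delta$. By (12), the two cases are separated by a ratio $\sqrt3-O(\delta)$, which exceeds $\sqrt3-\epsilon$ for small $\delta$. A polynomial-time criterion with that factor would decide 3-SAT in time $2^{\sqrt N\operatorname{polylog}N}$, contradicting ETH. ∎

**Proof of Proposition 3(ii).** Fix a large constant $k$ and a small $\delta$. Given $k$ formulas, construct vectors $X_1,\dots,X_k$ by Lemma 2. Repeat points so that their spaces $\Xi_j$ have equal size, and let $\Xi$ be the disjoint union.

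Use parameters $\theta_1,\dots,\theta_{k-1}$ and write $\theta_k=1-\sum_{j<k}\theta_j$. On $\Xi_j$, let $\zeta$ equal $\sqrt k\,(1-\theta_j)X_j$ in the $j$th coordinate block and zero elsewhere. Embed this with $g_0=0$ and $\tau\le\delta$. The result is an IV sample, since each contribution is a fixed instrument vector times an affine residual.

Suppose that formula $i$ is the only satisfiable one. At $\theta=e_i$, equation (11) and property (N) with $t=0$ give

$$V_+^2=\max_{\|v\|=1}\sum_{j\ne i}\|(v_j^\top X_j)_+\|_2^2\le(1/\sqrt2+\delta)^2.$$

Thus $\min_\theta V_\rho\le1/\sqrt2+O(\delta)$.

Now consider any $\theta$ with $\theta_i\le1/k$. Apply (13) to the function that equals $\sqrt k\,h$ on $\Xi_i$ and zero elsewhere, with $h$ from (Y). Since $X_i$ is centered, block $i$ of the shifted moment is exactly $(1-\theta_i)\mathbb E[hX_i]$. Hence $V_\rho(\theta)\ge(1-1/k)(1-\delta)$. Rounding each instrument within its own block changes both bounds by only $O(\delta)$.

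For suitable $k$ and $\delta$, an estimator with factor $\sqrt2-\epsilon$ must therefore return $\widehat\theta_i>1/k$. On any $k$ formulas, the smallest coordinate of $\widehat\theta$ then identifies a formula that is not the only satisfiable one.

We finish with a standard pruning argument (cf. Ogihara, 1995). Start from a list containing one formula with $N$ clauses. For each variable in turn, replace every formula in the list by its two restrictions. While the list has at least $k$ members, run the estimator on $k$ of them and delete the identified formula. The list contains a satisfiable formula exactly when the original formula is satisfiable. After $O(kN)$ calls, all variables are assigned. This decides 3-SAT in time $2^{\sqrt N\operatorname{polylog}N}$, again contradicting ETH. ∎
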